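# Cognitive Hierarchy in Multimedia Crowdsourcing: A Short Proof of the Fully Rational Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the crowdsourcing model of Shao, Cheung, and Huang, a continuum of workers choose among finitely many tasks and share each task's reward equally. The main theorem on this model concerns workers of equal quality capability who all participate at the Nash equilibrium. It states that they also all participate under the Poisson *cognitive hierarchy*, and that their task selection converges to the Nash equilibrium as the average cognitive level grows. We give a simpler proof of this theorem. It consists of a pigeonhole step and one expectation inequality, and it needs neither the mode of the Poisson distribution nor Stirling's formula. For fixed positive rewards, the same inequality shows that the convergence is exponentially fast. Finally, by a separate argument and again for positive rewards, we prove convergence with two quality capabilities and with partial participation. These two cases had been checked only numerically.

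## I. Introduction

### A. Motivations

In *multimedia crowdsourcing*, a *requester* pays *workers* to collect photos, audio, or video. Her rewards are usually designed for *fully rational* (FR) workers, who play a *Nash equilibrium* (NE). Shao, Cheung, and Huang [1] study a *bounded rational* (BR) alternative based on the *cognitive hierarchy* (CH) theory [2]. There, the workers' reasoning levels follow a Poisson distribution with mean $\tau$, and each worker responds only to the levels below his own. The outcome is called the *cognitive hierarchy equilibrium* (CHE).

Theorem 1 of [1] connects the two models. Suppose that the workers are homogeneous and all participate at the NE. Then they all participate at the CHE, and the CHE tends to the NE as $\tau\to\infty$. The proof in [1] compares the error with the size of the most populous level, and so it has to locate that level and estimate its size. This raises three questions:

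- Can we prove the theorem without studying the most populous level?
- Does that level reflect the true size of the error?
- Does the convergence survive heterogeneous workers or partial participation?

### B. Contributions

We work throughout with the non-atomic model of [1], holding the rewards and quality requirements fixed. Our results are the following.

- *A short proof of the convergence theorem:* We prove Theorem 1 of [1] in full, for any number of tasks and any way of breaking ties between tasks. The only facts about the Poisson distribution that we use are its mean, its variance, and the recursion $kf(k)=\tau f(k-1)$ for its probabilities. Appendix A contains the entire proof.
- *An exponential rate:* For homogeneous workers, positive rewards, and full participation at the NE, the same argument gives an error that is exponentially small in $\tau$. The estimate in [1] has order $\tau^{-1/2}$.
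- *Heterogeneous workers:* Our pigeonhole step also proves the participation result in Theorem 2 of [1], without its case distinction. A separate and longer argument proves convergence for positive rewards, with one or two quality capabilities and no participation assumption.

Section II discusses earlier work, and Section III sets up the model. Sections IV and V treat the FR and BR models, respectively, and Section VI concludes. All proofs are in the Appendix, and none relies on a result of [1].

## II. Literature Review

Camerer *et al.* [2] introduce the CH theory. They show convergence to an NE in dominance-solvable games, a class that does not include the present game. They also analyze market entry games, where higher levels offset the entry decisions of lower levels. The same mechanism operates here.

Shao *et al.* first treat two tasks under the requester's optimal rewards [3], and then any number of tasks under general rewards [1]. We know of no other proof of their theorem. The proof in [1] establishes participation by induction on the level, and it bounds the excess on a task by the size of one level. A first lemma then finds the Poisson mode, and a second lemma shows by Stirling's formula that its mass vanishes. Finally, the excesses are balanced against the deficits.

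We keep three ideas from [1]: the pigeonhole comparison of beliefs with the NE, the bound on a task's load through a level that selects it, and the conservation of workers. The induction turns out to be unnecessary. Our main change is to retain the normalizing factor in a worker's belief, which [1] bounds by one. Combined with a telescoping identity, it yields a single bound valid for all levels, and both lemmas disappear.

The telescoping identity is classical. It is the Poisson identity of Chen [4] applied to an indicator function; see also Diaconis and Zabell [5]. Our exponential estimate adds the usual Chernoff argument. Our heterogeneous convergence proof adapts the standard analysis of the Frank–Wolfe method [6] to a truncated version of the potential of Beckmann *et al.* [7]. The link between that method and averaged best responses is known, for example from Lavigne and Pfeiffer [8].

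## III. System Model

### A. Multimedia Crowdsourcing Setting

The requester posts a set of tasks $\mathcal M=\{1,\dots,M\}$. Task $m$ has a reward $R_m$, a quality requirement $Q_m$, and a completion cost $c_m$, none of which depends on $\tau$. As in [1], we take $R_m\ge c_m\ge0$ and $R_m>0$.¹

The workers form a continuum of mass $N>0$, divided into a high quality group and a low quality group. High quality workers are eligible for every task. Low quality workers are eligible only for the tasks whose requirements they meet. We discard any task with no eligible workers, since it stays empty in both models. The workers are *homogeneous* if everyone is eligible for every task.

¹ The proof in [1] also takes the rewards to be positive. Our proofs of Theorems 1 and 2 apply unchanged when some rewards are zero, provided in Theorem 1 that $c_m+\lambda>0$ for all $m$, so that the equilibrium formula (2) is defined.

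### B. Workers' Task Selection Problem

A worker's *options* are his eligible tasks and option $0$, which is to stay out. The *load* of a task is the mass of workers who select it. At load $s$, task $m$ pays each of these workers

$$u_m(s)=\frac{R_m}{s}-c_m, \tag{1}$$

with $u_m(0)=+\infty$. Staying out pays $u_0\equiv0$.

## IV. Fully Rational Model

**Definition 1 (Nash equilibrium).** An assignment of workers to options, with loads $\boldsymbol N^{NE}=(N_m^{NE},\,m\in\mathcal M)$, is an NE if every option used by a group maximizes that group's payoff at these loads.

Every task has a positive load at an NE, because an empty task would pay $+\infty$. Its payoff is non-negative, because its workers could stay out. With homogeneous workers, all tasks must therefore pay a common value $\lambda\ge0$. Hence

$$N_m^{NE}=\frac{R_m}{c_m+\lambda},\qquad\text{and for } s>0,\quad u_m(s)\ge\lambda\iff s\le N_m^{NE}. \tag{2}$$

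## V. Bounded Rational Model

### A. Workers' Task Selections: Cognitive Hierarchy

In each group, a fraction $f(k)=e^{-\tau}\tau^k/k!$ of the workers have level $k$, where $\tau>0$. Let $K$ be a random variable with this distribution.

Let $y_m(k)$ be the load that task $m$ would have if the whole population chose as level $k$ does. Thus $\sum_m y_m(k)\le N$, and level $k$ actually contributes $f(k)y_m(k)$ to task $m$. We define the *cumulative load* and, for $k\ge1$, the *believed load* by

$$L_m(k)=\sum_{h=0}^{k}f(h)\,y_m(h),\qquad b_m(k)=\frac{L_m(k-1)}{\mathbb P(K<k)}, \tag{3}$$

with $L_m(-1)=0$. The levels choose as follows.

1) A *level-0* worker selects uniformly among his eligible tasks, if he has any.
2) A *level-$k$* worker, $k\ge1$, selects an eligible task that maximizes $u_m(b_m(k))$, provided that this maximum is non-negative. Otherwise he stays out. In [1], ties between tasks are split equally, whereas we allow any split.

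The CHE is given by $N_m^{CHE}=\lim_{k\to\infty}L_m(k)$.² The vector $\boldsymbol b(k)$ is an average of $\boldsymbol y(0),\dots,\boldsymbol y(k-1)$, and level 0 puts a positive load on every task. Therefore

$$b_m(k)>0\quad\text{and}\quad\sum_{m\in\mathcal M}b_m(k)\le N,\qquad k\ge1. \tag{4}$$

² This is the limit analyzed in [1]. The numerical algorithm there omits a tail of levels of probability less than $\epsilon$, which changes each load by less than $\epsilon N$.

### B. Why Does the BR Model Approach the FR Model?

#### 1) Homogeneous Worker Quality Capabilities

We begin with the main theorem of [1], stated with an explicit error bound.

**Theorem 1.** *Suppose that the workers are homogeneous and that $\sum_{m}N_m^{NE}=N$. Under the same rewards and quality requirements, the BR model has the following properties.*

*(a) For every $\tau>0$, each worker selects a task.*

*(b) For every $m\in\mathcal M$, we have $N_m^{CHE}\to N_m^{NE}$ as $\tau\to\infty$. More precisely,*

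$$\left|N_m^{CHE}-N_m^{NE}\right|\le\frac{(M-1)N}{\sqrt\tau}.$$

We prove Theorem 1 in Appendix A. The intuition is that a level-$k$ worker scales up the load of the lower levels, so he enters a task only while a fraction $\mathbb P(K\ge k)$ of its NE load is still unfilled. For large $\tau$, this reserve absorbs the whole level unless $k$ is well above $\tau$, and such levels are rare. The next result quantifies this.

**Corollary 1.** *Under the assumptions of Theorem 1, with positive rewards, let $p=\min_m N_m^{NE}/N>0$. Then for every $m\in\mathcal M$,*

$$\left|N_m^{CHE}-N_m^{NE}\right|\le2(M-1)N\,e^{-p^2\tau/3}.$$

Corollary 1 shows that, for large $\tau$, the error is far smaller than the most populous level. Its proof is in Appendix B.

#### 2) Heterogeneous Worker Quality Capabilities

We now allow both quality groups. The following is Theorem 2 of [1].

**Theorem 2.** *Suppose that $\sum_m N_m^{NE}=N$. Under the same rewards and quality requirements, and for every $\tau>0$, each high quality worker selects a task in the BR model.*

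We prove Theorem 2 in Appendix C. For heterogeneous workers, and for $\sum_m N_m^{NE}<N$, the convergence of the CHE is supported in [1] only by simulations. Our last result covers both cases.

**Theorem 3.** *Suppose that all rewards are positive, and let $\boldsymbol N^{NE}$ be the load vector of an NE. For homogeneous or heterogeneous workers, and whether or not everyone participates at the NE, $\boldsymbol N^{CHE}\to\boldsymbol N^{NE}$ as $\tau\to\infty$.*

The proof is in Appendix D, and none of the other results depends on it.

## VI. Conclusions and Future Work

We gave a short proof that, for homogeneous workers who all participate at the NE, the CHE converges to the NE as the average cognitive level grows. The proof reduces the theorem to the concentration of $K/\tau$ around one, and for positive rewards it also gives an exponential rate. A separate argument established convergence under positive rewards for heterogeneous workers and partial participation. It would be interesting to determine the exact rate in the heterogeneous case.

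## Appendix

Throughout, we write $x_m=N_m^{NE}$ and $\xi=N(K/\tau-1)$. The variable $\xi$ has mean $0$ and variance $N^2/\tau$.

### A. Proof of Theorem 1

(a) Level 0 participates by definition. For $k\ge1$, (4) gives $\sum_m b_m(k)\le N=\sum_m x_m$, so some task has $b_m(k)\le x_m$. By (2), the best payoff that level $k$ sees is at least $\lambda\ge0$. Hence level $k$ participates, and by (2) again, every task it selects has $b_m(k)\le x_m$.

(b) Since $jf(j)/\tau=f(j-1)$, we have the telescoping sum

$$\mathbb E\big[\xi\,\mathbf 1_{K>k}\big]=N\sum_{j>k}\big(f(j-1)-f(j)\big)=Nf(k). \tag{5}$$

Suppose that level $k$ selects task $m$. Then $L_m(k-1)\le x_m\mathbb P(K<k)$, by part (a) if $k\ge1$ and trivially if $k=0$. Level $k$ adds at most $Nf(k)$, so

$$L_m(k)\le x_m\mathbb P(K<k)+Nf(k)=\mathbb E\big[x_m\mathbf 1_{K<k}+\xi\,\mathbf 1_{K>k}\big]\le\mathbb E\max\{x_m,\xi\}.$$

The load of task $m$ grows only at such levels. Therefore

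$$N_m^{CHE}\le\mathbb E\max\{x_m,\xi\}\le x_m+\mathbb E|\xi|\le x_m+\frac{N}{\sqrt\tau}. \tag{6}$$

By part (a), the $M$ differences $N_m^{CHE}-x_m$ sum to zero. Each is at most $N/\sqrt\tau$, so each has absolute value at most $(M-1)N/\sqrt\tau$. ∎

### B. Proof of Corollary 1

Put $r=1+p\le2$ and $k=\lfloor r\tau\rfloor$. If $\xi>x_m$, then $K>k$, and if $K>k$, then $\xi>0$. Hence the first inequality of (6) and identity (5) give

$$N_m^{CHE}-x_m\le\mathbb E\max\{0,\xi-x_m\}\le\mathbb E\big[\xi\,\mathbf 1_{K>k}\big]=Nf(k).$$

Since $r^kf(k)\le\mathbb E\,r^K=e^{p\tau}$ and $k>r\tau-1$, we have

$$f(k)\le r\,e^{-\tau(r\ln r-p)}\le2e^{-p^2\tau/3}.$$

The last step uses $r\ln r-p=\int_0^p\ln(1+t)\,dt$ and $\ln(1+t)\ge2t/3$ on $[0,1]$. The differences $N_m^{CHE}-x_m$ sum to zero, so we conclude as in Appendix A. ∎

### C. Proof of Theorem 2

High quality workers of level 0 participate by definition. For $k\ge1$, (4) and $\sum_m x_m=N$ give a task $m$ with $0<b_m(k)\le x_m$. This task is used at the NE, so $u_m(b_m(k))\ge u_m(x_m)\ge0$. A high quality worker is eligible for it, and hence he participates. ∎

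### D. Proof of Theorem 3

For $m\in\mathcal M$ and $s\ge0$, define

$$w_m(s)=\max\{u_m(x_m)-u_m(s),\,-1\},\qquad \Phi(\boldsymbol z)=\sum_{m\in\mathcal M}\int_{x_m}^{z_m}w_m(s)\,ds.$$

Each $w_m$ is non-decreasing and vanishes only at $x_m$. It is constant near $0$ and has slope $R_m/s^2$ beyond that range, so it is Lipschitz. Let $C$ be a common Lipschitz constant.

Thus $\Phi$ is convex and non-negative, vanishes only at $\boldsymbol x$, and has a $C$-Lipschitz gradient. Neither $\Phi$ nor $C$ depends on $\tau$. All load vectors lie in the compact set $\Delta=\{\boldsymbol z\ge0:\sum_m z_m\le N\}$, whose squared diameter is at most $2N^2$. It therefore suffices to show that $\Phi(\boldsymbol N^{CHE})\to0$.

First, we show that each level moves in a descent direction. Fix $k\ge1$, and write $\boldsymbol b=\boldsymbol b(k)$ and $\boldsymbol y=\boldsymbol y(k)$. Suppose that a group uses option $j$ at the NE and option $m$ at level $k$. Then

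$$u_m(b_m)\ge u_j(b_j)\qquad\text{and}\qquad u_j(x_j)\ge u_m(x_m).$$

Adding these inequalities gives $w_m(b_m)\le w_j(b_j)$, where all terms for option $0$ are read as zero. We average over the group's choices of $m$ and of $j$, multiply by its mass, and sum over the groups. This yields $\nabla\Phi(\boldsymbol b)\cdot\boldsymbol y\le\nabla\Phi(\boldsymbol b)\cdot\boldsymbol x$. By convexity,

$$\nabla\Phi(\boldsymbol b)\cdot(\boldsymbol y-\boldsymbol b)\le\nabla\Phi(\boldsymbol b)\cdot(\boldsymbol x-\boldsymbol b)\le-\Phi(\boldsymbol b). \tag{7}$$

Next, we sum over the levels. Let $F_k=\mathbb P(K\le k)$, with $F_{-1}=0$, and let $\gamma=f(k)/F_k$. By (3), $\boldsymbol b(k+1)=\boldsymbol b+\gamma(\boldsymbol y-\boldsymbol b)$. The Lipschitz bound on the gradient and (7) give

$$\Phi(\boldsymbol b(k+1))\le(1-\gamma)\,\Phi(\boldsymbol b(k))+CN^2\gamma^2.$$

Multiplying by $F_k$, we obtain

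$$F_k\,\Phi(\boldsymbol b(k+1))\le F_{k-1}\,\Phi(\boldsymbol b(k))+CN^2\,\frac{f(k)^2}{F_k}.$$

This also holds for $k=0$ with the first term on the right omitted, because $\Phi(\boldsymbol z)\le\frac C2\|\boldsymbol z-\boldsymbol x\|^2\le CN^2$ on $\Delta$. Since $F_k\to1$ and $\boldsymbol b(k)\to\boldsymbol N^{CHE}$, summation gives

$$\Phi(\boldsymbol N^{CHE})\le CN^2\sum_{k\ge0}\frac{f(k)^2}{F_k}. \tag{8}$$

Finally, (5), $\mathbb E\xi=0$, and the Cauchy–Schwarz inequality give $Nf(k)=-\mathbb E[\xi\,\mathbf 1_{K\le k}]\le N\sqrt{F_k/\tau}$. Hence

$$\frac{f(k)^2}{F_k}\le\frac{F_k-F_{k-1}}{\sqrt{\tau F_k}}\le\frac{2\big(\sqrt{F_k}-\sqrt{F_{k-1}}\big)}{\sqrt\tau}.$$

The right side telescopes, so (8) yields $\Phi(\boldsymbol N^{CHE})\le2CN^2/\sqrt\tau$, which tends to $0$ as $\tau\to\infty$. ∎
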